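# Minimax Model Checking for Components of an Ordinary Differential Equations System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether selected equations of an ordinary differential equations system follow a parametric model when the other components are left unspecified. The existing component tests assume three derivatives of the trajectory, and their detection rates are slower than $n^{-2/5}$. We determine the minimax separation rate up to constants, jointly in the sample size, the level, the resolution of the alternative, and the roughness and speed of the unspecified components. A weak matching-based test attains this rate with only two error moments. It detects local alternatives at the rate $n^{-1/2}$ when the unspecified components are Hölder continuous of order $1/4$. This threshold is sharp if they enter the equations nonlinearly, and no continuity is needed if they enter linearly. When they oscillate fast, each further degree of nonlinearity produces a further phase transition in the rate.

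## 1 Introduction

Mechanistic models in ecology, neuroscience and immunology are often systems of ordinary differential equations (ODEs). The state $X(t)\in\mathbb R^p$, $0\le t\le1$, is seen through independent copies

$$Y_i=X(t_i)+\epsilon_i,\qquad E(\epsilon_i\mid t_i)=0,\qquad i=1,\dots,n. \tag{1.1}$$

Write $X=(x,z)$, where $x\in\mathbb R^{p_1}$ contains the components whose equations are in question. We wish to test

$$H_0:\quad x'(t)=f(t,x(t),z(t);\theta_0)\ \text{ for some }\theta_0\in\Theta\subset\mathbb R^q. \tag{1.2}$$

The initial value is unknown and $z$ has no model. The case $p_1=p$ checks the whole system, and $p_1=1$ checks one component.

Liu, Fang and Zhu (2020), hereafter LFZ, gave three tests for (1.2). Their trajectory matching test checks the whole system and detects departures of order $n^{-1/2}h^{-1/4}$, where $h\to0$ is a bandwidth (their Theorem 2.4). Their integral and gradient matching tests check one component by inserting a smoother of $X$ into $f$ (their Theorems 4.3 and 5.3). The bandwidth conditions of these two theorems require the departure to exceed the error of the smoother. It must therefore be of larger order than $n^{-2/5}$ and $n^{-2/7}$, respectively. Liu and Zhu (2023) treat fixed designs and partially observed systems. Hooker and Ellner (2015) diagnose the source of a lack of fit, and Zhang and Yao (2026) detect parameter changes. We know of no minimax result for the component problem.

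Checking the whole system amounts to checking a parametric regression. Root-$n$ tests (Stute, 1997) and adaptive rate-optimal tests (Horowitz and Spokoiny, 2001) are known for that task. The component problem is different, because its null hypothesis is a nonlinear, infinite-dimensional set of trajectories.

Our main result gives its minimax rate. Let $d\le\infty$ be the polynomial degree of $f$ in $z$, and suppose that $|z(t)-z(t')|\le M(\Lambda|t-t'|)^\beta$. Put $\ell=\log(5/\alpha)$ and $\Gamma=\sqrt{J\ell}+\ell$. The smallest defect in (1.2) that a level-$\alpha$ test can detect uniformly at time resolution $1/J$ has order

$$\rho=\max\left\{J\sqrt{\frac{\Gamma}{n}},\ \ \max_{2\le m\le d}\left[\frac{\Gamma}{n}\left(\frac{\Lambda}{n}\right)^{m-1}\right]^{\frac{m\beta}{2m\beta+m-1}}\right\}. \tag{1.3}$$

The first term is present even when $z$ is known. The others are the price of not knowing it.

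Several ingredients come from earlier work.

- The weak form of an ODE was used for root-$n$ estimation from smooth trajectories by Brunel, Clairon and d'Alché-Buc (2014).
- The first term of (1.3) is the usual rate of signal detection in an inverse problem (Laurent, Loubes and Marteau, 2012).
- The threshold $1/4$ is classical for integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). Below it, Kerkyacharian and Picard (1996) and Tchetgen et al. (2008) estimate such functionals by truncated multiresolution expansions. Our Lemma 1 adapts their idea.
- Studentizing one half-sample along a direction learned from the other follows Kim and Ramdas (2024).
- The lower bound combines random signs (Ingster and Suslina, 2003), moment matching (Lepski, Nemirovski and Spokoiny, 1999) and the comparison of two mixtures (Robins et al., 2009). Kennedy et al. (2024) use a related two-scale prior for treatment effects.

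Section 2 constructs the test and gives its level and power. Section 3 gives the matching lower bound and its consequences. Section 4 discusses limitations. The assumptions and all proofs are in the supplementary material.

## 2 Weak matching-based test

### 2.1 The hypotheses and test statistic

Let $\pi$ be the unknown density of $t_i$, and let $\mathcal P$ be the class of laws in Set A of the supplement. Its main condition is

$$|z(t)-z(t')|\le M(\Lambda|t-t'|)^\beta,\qquad 0<\beta\le1,\quad \Lambda\ge1. \tag{2.1}$$

The speed $\Lambda$ may grow with $n$. The trajectories of LFZ have $\beta=\Lambda=1$, and a fast subsystem with $|z'|\le M\Lambda$ has $\beta=1$.

Let $d=\sup\{m\ge1:\partial_z^mf\not\equiv0\}$, with $d=0$ if $f$ does not involve $z$. If $d=\infty$, we assume $\Lambda\le n^{1-\eta}$ for a fixed $\eta\in(0,1]$. If $d<\infty$, then $\Lambda$ is unrestricted and we put $\eta=1$. If $d\le1$, condition (2.1) is dropped and we put $\beta=1$.

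The defect of the equation is $r_\theta=x'-f(\cdot,X;\theta)$. Let $\mathcal P_0\subset\mathcal P$ consist of the laws with $r_\theta=0$ for some $\theta\in\Theta$.

For $J\in\{2,4,8,\dots\}$, let $V_J$ be the space of continuous, piecewise linear, $\mathbb R^{p_1}$-valued functions with knots $j/J$ that vanish at $0$ and $1$. These spaces are nested and their union is dense in $L^2$. Write $\|\cdot\|$ for the $L^2$ norm and $\Pi_J$ for the projection on $V_J$. The alternatives are

$$\mathcal A(J,\delta,\kappa)=\big\{P\in\mathcal P:\ \exists\,\theta^*\in\Theta\ \ \forall\,\theta\in\Theta,\ \ \|\Pi_Jr_\theta\|\ge\max(\delta,\kappa|\theta-\theta^*|)\big\}.$$

Here $\delta$ is the separation from the model, and $\kappa$ expresses that the best fit is well separated.

Put $\lambda=\Lambda/n$. Denote the first term of (1.3) by $\rho_1$ and the others by $\rho_m$. For $m\ge2$,

$$\rho_m\text{ is a weighted geometric mean of }\sqrt{\Gamma/n}\text{ and }\lambda^{m\beta}. \tag{2.2}$$

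Hence only $m\le D$ matters in (1.3), where $D=\lceil8/(\beta\eta)\rceil$ if $d=\infty$ and $D=\lceil8/\beta\rceil+d$ otherwise. Define

$$k=\max\Big\{1,\max_{2\le m\le d}n\rho_m^2/\Gamma\Big\},\qquad \sigma^2=\rho^2/\Gamma=\max(J^2,k)/n.$$

Call $(J,\alpha)$ *admissible* if $\alpha\le1/10$, $\ell\le n^{\eta/5}$ and $\rho\le1$. Only admissible pairs are considered below.

The test rests on the identity

$$\langle r_\theta,\phi\rangle=-\int_0^1\{\phi'^{T}x+\phi^{T}f(t,X;\theta)\}\,dt,\qquad\phi\in V_J. \tag{2.3}$$

Let $U=(U_0,\dots,U_p)=\pi\cdot(1,X)$ and $W_i=(1,Y_i)$. Local averages of $U$ have unbiased estimators. Moreover, $g(t,X)=G(t,U)$ with $G(t,u)=g(t,u_1/u_0,\dots,u_p/u_0)$. We use these facts to estimate (2.3) in four steps.

**Step 1: splitting.** Form $2D+1$ disjoint subsamples with independent Poisson sizes of mean $n_1=n/(4D+2)$. The *histogram* of a subsample on an interval $I$ is $(n_1|I|)^{-1}\sum_iW_i1(t_i\in I)$. One subsample gives a pilot estimator. The rest form two groups of $D$.

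Let $N_0$ and $N$ be the smallest powers of two not below $n^{1-\eta/2}$ and $n$. The pilot $\tilde U$ is the histogram on $N_0$ equal intervals, computed after discarding points with $|W_i|>n^{\beta\eta/8}$. If the subsamples need more than $n$ observations, or if $\tilde U_0$ vanishes somewhere, the statistic is set to zero.

**Step 2: local central moments.** Divide $[0,1]$ into $N$ equal cells $I$ with midpoints $t_I$. Within a cell, let $U^{[l]}$ be the piecewise average of $U$ on $2^l$ equal parts. Let $\hat U^{[l],i}$ be the corresponding histogram from subsample $i$.

For $m\ge2$ and $\mathbf l\in\{1,2,\dots\}^m$, put $s(\mathbf l)=\sum_il_i$ and $e(\mathbf l)=m\max_il_i-s(\mathbf l)$. For coordinates $j_1,\dots,j_m>p_1$ and $m$ distinct subsamples, define

$$T_I=\sum_{\mathbf l\in\mathcal L_m}N\int_I\prod_{i=1}^m\big(\hat U^{[l_i],i}_{j_i}-\hat U^{[l_i-1],i}_{j_i}\big)\,dt,\qquad 
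\mathcal L_m=\Big\{\mathbf l:\ s(\mathbf l)\le\frac{m\log_2k}{m-1}+\frac{e(\mathbf l)}m\Big\}.$$

Since $e\le(m-1)s$, the set $\mathcal L_m$ is finite. It is empty if $k=1$.

**Step 3: cell averages.** Given $g$, let $P_I$ be the Taylor polynomial of $G(t_I,\cdot)$ of degree $D$ at $\tilde U(t_I)$. Expand $P_I(y+(0,w))$ in $y\in\mathbb R^{p+1}$ and $w=(w_j)_{j>p_1}$. In each monomial $y_{i_1}\cdots y_{i_a}w_{j_1}\cdots w_{j_m}$:

- replace each $y_i$ by the $i$th coordinate of a histogram on $I$;
- replace the product of the $w$'s by $0$ if $m=1$, and by $T_I$ if $m\ge2$.

Different factors of a monomial use different subsamples of the same group. Call the result $A_I$ when $g=x$, and $B_I(\theta)$ when $g=f(\cdot\,;\theta)$.

**Step 4: the statistic.** Put

$$\xi_I(\phi,\theta)=-N^{-1}\{\phi'(t_I)^TA_I+\phi(t_I)^TB_I(\theta)\}.$$

Define $\hat r_\theta\in V_J$ by $\langle\hat r_\theta,\phi\rangle=\sum_I\xi_I(\phi,\theta)$ for all $\phi\in V_J$. With superscripts indicating the group, the test statistic is

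$$WM_n=\inf_{\theta\in\Theta}\frac{\langle\hat r^{(1)}_\theta,\hat r^{(2)}_\theta\rangle}{\rho^2+(\ell\hat\Sigma_\theta)^{1/2}}, \tag{2.4}$$

where

$$\hat\Sigma_\theta=\sum_I\xi^{(2)}_I(\hat r^{(1)}_\theta,\theta)^2+\sigma^2\|\hat r^{(1)}_\theta\|^2+\frac{\rho^2}{N^2}\sum_I\big\{J^2|A^{(1)}_I|^2+|B^{(1)}_I(\theta)|^2\big\}.$$

Computing it requires neither solving the ODE nor knowing $M$.

### 2.2 Asymptotic properties

The first lemma gives the trade-off between bias and variance in Step 2.

**Lemma 1.** *Under Set A, for $2\le m\le\min(d,D)$,*

$$\Big|ET_I-N\int_I\prod_{i=1}^m(U_{j_i}-U^{[0]}_{j_i})\,dt\Big|\le C\big(\lambda k^{-1/(m-1)}\big)^{m\beta},\qquad ET_I^2\le Ck.$$

The second lemma transfers these bounds to the defect. Put

$$b_n=J/n+\sum_{m=2}^{\min(d,D)}\big(\lambda k^{-1/(m-1)}\big)^{m\beta}.$$

**Lemma 2.** *Under Set A, $b_n\le C\rho$. For large $n$ there is an event $\mathcal G$, determined by the pilot, with $P(\mathcal G^c)\le\exp(-n^{\eta/5})$ and the following property. Condition on a pilot in $\mathcal G$ and put $\bar r_\theta=E\hat r_\theta$. For $\phi\in V_J$, $\theta$ in a fixed cube $\bar\Theta\supset\Theta$, and multi-indices $|\mu|\le q+1$:*

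(a) $|\langle\bar r_\theta-r_\theta,\phi\rangle|\le Cb_n\|\phi\|_1$;

(b) $\sum_IE\{\partial_\theta^\mu\xi_I(\phi,\theta)\}^2\le C\sigma^2\|\phi\|^2$;

(c) $\|\partial_\theta^\mu\bar r_\theta\|\le C$ *if* $\mu\ne0$.

These bounds control the level, with no identifiability condition on $\theta$.

**Theorem 2.1.** *Under Set A, the following hold for large $n$, uniformly over admissible pairs.*

1. *There is a constant $C_0\ge1$ such that $\sup_{P\in\mathcal P_0}P(WM_n>C_0)\le\alpha$.*
2. *Suppose also that $E(|\epsilon_i|^4\mid t_i)\le M$, and that either $d\le1$ or $\Lambda=o(n^{1-1/(4\beta)})$. Then $P(WM_n>2)\le\alpha+Cn^{-1/10}$ for every such $P\in\mathcal P_0$.*

Part 2 covers the sampling and trajectory assumptions of LFZ, and its critical value involves no unknown constant. We turn to the power.

**Theorem 2.2.** *Assume Set A and fix $\gamma,\kappa>0$. There is a constant $C_1$ such that, for large $n$, all admissible pairs and all $c_*\ge1$,*

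$$\inf_{P\in\mathcal A(J,\,C_1c_*\rho,\,\kappa)}P(WM_n>c_*)\ge1-\gamma.$$

*If $f$ is affine in $\theta$, one may take $\kappa=0$.*

## 3 Limits of checking ODE models

### 3.1 The minimax rate

No test improves on Theorem 2.2 by more than a constant factor. Set B, which we now need, asks that the parameter be identifiable along a null trajectory on which the nonlinearity is present.

**Theorem 3.1.** *Assume Sets A and B. There are positive constants $M_0,J_0,\kappa_0,c_1$ with the following property. Let $M\ge M_0$, let $n$ be large, and let $(J,\alpha)$ be admissible with $J\ge J_0$. Every test $\psi$ with $\sup_{P\in\mathcal P_0}E_P\psi\le\alpha$ satisfies*

$$\inf_{P\in\mathcal A(J,\,c_1\rho,\,\kappa_0)}E_P\psi\le2/3.$$

*Together with Theorems 2.1 and 2.2, this shows that (1.3) is the minimax separation rate.*

The proof uses only uniform designs, infinitely differentiable trajectories, and sub-Gaussian errors with nonsingular covariance.

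### 3.2 Two types of alternatives

To avoid choosing $J$, we combine resolutions as in Spokoiny (1996). The *combined test* computes $WM_n$ at each admissible pair $(2^j,\alpha/\{j(j+1)\})$ and rejects if one value exceeds $C_0$. Its level is at most $\alpha$. In the setting of Theorem 2.1(2), the critical value $2$ gives level at most $\alpha+o(1)$, since there are $O(\log n)$ pairs.

We fix $\alpha$ in this subsection and begin with local alternatives of the kind studied by LFZ.

**Corollary 3.1.** *Assume Set A. Let $P_n\in\mathcal P$ satisfy*

$$x_n'=f(t,X_n;\theta_0)+\delta_nl_n(t),$$

*where $\delta_n\to0$, and $X_n\to X^0$ and $l_n\to l$ in $L^2$. Suppose that $f(\cdot,X^0;\theta)\ne f(\cdot,X^0;\theta_0)$ for $\theta\ne\theta_0$, and that $l$ and the functions $\partial_{\theta_i}f(\cdot,X^0;\theta_0)$ are linearly independent in $L^2$. If $d\le1$ or $\Lambda=O(n^{1-1/(4\beta)})$, the power of the combined test tends to one whenever $\sqrt n\,\delta_n\to\infty$.*

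Perturbations $x_n=x^0+\delta_nL$ of a null trajectory, with $L$ Lipschitz, are included by taking $l=L'-(\partial_xf)L$. Thus the rates in Theorems 2.4, 4.3 and 5.3 of LFZ all become $n^{-1/2}$.

The second type of alternative is a smoothness class. Let $\mathcal H(s,R,\delta,\kappa)$ contain the laws in $\mathcal P$ for which some $\theta^*\in\Theta$ satisfies $\|r_{\theta^*}\|_{C^s}\le R$ and $\|r_\theta\|\ge\max(\delta,\kappa|\theta-\theta^*|)$ for all $\theta\in\Theta$.

**Corollary 3.2.** *Assume Sets A and B with $\Lambda=1$ and $M\ge M_0$. Fix $s,R>0$ and $0<\kappa\le\kappa_0$. The minimax separation rate against $\mathcal H(s,R,\delta,\kappa)$ is*

$$\delta_n^*=\begin{cases}n^{-2s/(4s+5)},& d\le1\ \text{ or }\ \beta\ge s/(4s+9),\\[2pt] n^{-1/\{1+1/(4s)+1/(4\beta)\}},&\text{otherwise.}\end{cases}$$

*The combined test attains it within a factor $(\log\log n)^{1/4}$ without knowing $s$.*

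### 3.3 Rough and fast components

Fix $\alpha$ and $J\ge J_0$. By (2.2), the minimax rate is $n^{-1/2}$ if and only if $d\le1$ or $\Lambda=O(n^{1-1/(4\beta)})$. For bounded speed and $d\ge2$, the condition is $\beta\ge1/4$.

Now take $\beta=1$, $\Lambda=n^a$ and $d\ge1$. Then

$$\rho\asymp n^{-\vartheta(a)},\qquad\vartheta(a)=\min_{1\le m\le d}\frac{m\{m-(m-1)a\}}{3m-1}.$$

For $m<d$, the minimizing index changes from $m$ to $m+1$ at

$$a=1-\frac1{m(3m+1)},\qquad\text{that is, at }\ \frac34,\ \frac{13}{14},\ \frac{29}{30},\ \dots$$

A nonpolynomial equation therefore has infinitely many phase transitions. For a polynomial of degree $d\ge2$, we have $\rho\to0$ exactly when $\Lambda=o(n^{d/(d-1)})$. Such an equation can be checked even when $z$ oscillates many times between typical neighbouring observations.

**Remark 1.** Each component equation of the linear, FitzHugh–Nagumo and Lotka–Volterra models simulated by LFZ has $d\le1$. The other component then need only be bounded and measurable. The third equation of their T cell model has the form $x'=\theta_1e^{z-x}-\theta_2$, so that $d=\infty$.

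**Remark 2.** LFZ leave large systems open. Suppose that each of $p$ equations involves boundedly many coordinates and parameters, and that Set A and the derivative bounds hold uniformly over the equations. Testing each at level $\alpha/p$ with critical value $C_0$ controls the familywise error, provided $\log(5p/\alpha)\le n^{\eta/5}$. For Lipschitz trajectories and fixed $J$, the rate for each equation is $\sqrt{\log p/n}$.

## 4 Conclusion

The cost of leaving part of an ODE system unspecified is determined by the roughness and speed of that part, and by the degree with which it enters the tested equations. Formula (1.3) gives this cost without logarithmic gaps.

Four limitations remain. First, we assume more smoothness of the known function $f$ than LFZ do. Second, $\beta$ and $\Lambda$ are part of the null hypothesis and must be supplied when $d\ge2$. Third, nonpolynomial equations with $\Lambda\ge n^{1-o(1)}$ are not covered. Fourth, the test is conservative and splits the sample many times. We have not optimized its constants or studied it numerically.

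---

# Supplementary Material

## S1 Additional assumptions

**Set A.**

1. $\Theta$ is compact, and $f$ is infinitely differentiable on $[0,1]\times\mathbb R^p\times\mathbb R^q$.
2. The pairs $(t_i,Y_i)$ are i.i.d., and $E(|\epsilon_i|^2\mid t_i)\le M$. The error law is otherwise unknown and may depend on $t_i$.
3. $\pi$ is $M$-Lipschitz and $1/M\le\pi\le M$.
4. $X$ is measurable, $|X|\le M$, and $x$ is $M$-Lipschitz.
5. If $d\ge2$, then (2.1) holds. If $d=\infty$, then also $\Lambda\le n^{1-\eta}$.

**Set B** (used only for lower bounds). Call $(X^0,\theta_0)$ a *reference pair* if $X^0\in C^\infty[0,1]$ satisfies (1.2) with parameter $\theta_0$ and, for some $c>0$,

$$\|f(\cdot,X^0;\theta)-f(\cdot,X^0;\theta_0)\|\ge c|\theta-\theta_0|,\qquad\theta\in\Theta.$$

We assume that a reference pair exists. For each finite $m$ with $2\le m\le d$, we also assume that one exists with $\partial_z^mf(\cdot,X^0;\theta_0)\not\equiv0$.

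Set B is automatic if $\Theta$ is a single point and solutions exist throughout $[0,1]$: take $z^0$ to be a suitable constant.

## S2 Notation

The constants $c,C$, and the meaning of "large $n$", may depend on $f,\Theta,M,\beta,\eta$ and on the fixed quantities in each statement. They do not depend on $J$, $\alpha$ or $P$. They do not depend on $\Lambda$ either, except through the growth conditions in Theorem 2.1(2) and Corollary 3.1.

Admissibility gives $J\le\sqrt n$. From $\rho^2=\sigma^2\Gamma$ we get

$$\sigma\sqrt\ell\le\rho,\qquad\sigma^2\sqrt{J\ell}\le\rho^2. \tag{S1}$$

For $\phi\in V_J$, scaling gives $\|\phi'\|_a\le CJ\|\phi\|_a$ for $1\le a\le\infty$, and $\|\phi\|_\infty^2\le CJ\|\phi\|^2$.

In Lemmas 1 and 2 and in Section S4, we extend the sample to an infinite sequence and ignore the cap $n$ in Step 1. The subsamples are then independent Poisson processes, so disjoint cells carry independent data. Restoring the cap cannot increase the level. By Chebyshev's inequality, it lowers the power by at most $2/n$.

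## S3 Preliminary lemmas

Both lemmas are standard. We include their short proofs.

**Lemma 3.** *Let $Z_i$ be independent with $\sum EZ_i^2\le v$, and put $Q=\sum Z_i^2$. For $\ell\ge1$,*

$$P\Big\{\sum(Z_i-EZ_i)>6\sqrt{\ell(Q+v)}\Big\}\le2e^{-\ell}.$$

*Proof.* Take an independent copy $(Z_i')$. With probability at least $1/2$, both $\sum(Z_i'-EZ_i)\le2\sqrt v$ and $\sum Z_i'^2\le4v$. If the event in the lemma also occurs, then

$$\sum(Z_i-Z_i')>4\sqrt{\ell(Q+v)}\ge\Big\{2\ell\sum(Z_i-Z_i')^2\Big\}^{1/2}.$$

The differences are independent and symmetric. Hoeffding's inequality, given their absolute values, bounds the probability of this by $e^{-\ell}$. ∎

**Lemma 4.** *If $F$ is a smooth map from $\bar\Theta$ to a Hilbert space, then*

$$\sup_{\bar\Theta}\|F\|^2\le C\sum_{\mu\in\{0,1\}^q}\int_{\bar\Theta}\|\partial^\mu F\|^2,$$

*where $C$ depends only on $\bar\Theta$.*

*Proof.* On an interval of length $L$ we have $\sup\|F\|\le L^{-1}\int\|F\|+\int\|F'\|$. Square, use the Cauchy–Schwarz inequality, and repeat in each coordinate. ∎

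## S4 The results in Section 2

### S4.1 Proof of Lemma 1

Write $T(\mathbf l)$ for a summand of $T_I$, and put $L=(\log_2k)/(m-1)$.

By Set A, $|U(t)-U(t')|\le C(\Lambda|t-t'|)^\beta$. Hence $|U^{[l]}-U^{[l-1]}|\le C(\lambda2^{-l})^\beta$, and these differences sum uniformly to $U-U^{[0]}$. Independence of the subsamples gives

$$|ET(\mathbf l)|\le C\lambda^{m\beta}2^{-\beta s(\mathbf l)}.$$

It also shows that the sum of $ET(\mathbf l)$ over all $\mathbf l$ is the integral in the lemma.

At most $(e+1)^m$ tuples have given values $(s,e)$. Indeed, these values determine $\max_il_i$, and each $l_i$ is within $e$ of that maximum. The bias is therefore at most

$$C\lambda^{m\beta}\sum_{e\ge0}(e+1)^m\sum_{s>mL+e/m}2^{-\beta s}\le C(\lambda2^{-L})^{m\beta}.$$

For deterministic $g$, the mean and variance formulas for Poisson sums give

$$E|\hat U^{[l]}(t)|^2\le C2^l,\qquad E\Big|N\int_Ig\,\hat U^{[l]}\Big|^2\le CN\int_Ig^2.$$

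For the second bound, note that $N\int_Ig\hat U^{[l]}=(N/n_1)\sum_iW_ig^{[l]}(t_i)1(t_i\in I)$, and that averaging contracts the $L^2$ norm.

Apply the second bound to a factor of $T(\mathbf l)$ with the largest index, conditionally on the other factors. Apply the first bound to those others. This gives

$$ET(\mathbf l)^2\le C2^{s-\max_il_i}=C2^{\{(m-1)s-e\}/m}.$$

By Minkowski's inequality,

$$(ET_I^2)^{1/2}\le C\sum_{e\ge0}(e+1)^m\sum_{s\le mL+e/m}2^{\{(m-1)s-e\}/(2m)}\le C2^{(m-1)L/2}\sum_{e\ge0}(e+1)^m2^{-e/(2m^2)}\le C\sqrt k.\qquad∎$$

### S4.2 Proof of Lemma 2

For $k_m=n\rho_m^2/\Gamma$, the definition of $\rho_m$ is equivalent to

$$\big(\lambda k_m^{-1/(m-1)}\big)^{m\beta}=\rho_m. \tag{S2}$$

Since $k\ge k_m$ and $J/n\le\rho$, we have $b_n\le C\rho$.

**The pilot.** Put $h=n^{-\beta\eta/8}$. Truncation at $1/h$ changes the mean of the pilot by at most $Ch$. On each pilot interval, each coordinate is a Poisson sum with variance at most $CN_0/n$ and jumps at most $CN_0/(nh)$. By Bernstein's inequality, it deviates from its mean by more than $h$ with probability at most

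$$2\exp(-cnh^2/N_0)\le2\exp(-cn^{\eta/4}).$$

Let $\mathcal G$ be the event that no such deviation occurs. A union bound gives the stated probability.

On $\mathcal G$, the pilot is bounded, $\tilde U_0\ge1/(2M)$, and $|\tilde U_j-U_j|\le Ch$ for $j\le p_1$. If $d=\infty$, the last bound holds for all $j$, because $(\Lambda/N_0)^\beta\le h$.

**Cell averages.** Let $g$ be $x$ or $\partial_\theta^\mu f(\cdot\,;\theta)$. The polynomial $P_I$ has bounded coefficients, and its degree in the coordinates $j>p_1$ is at most $d$.

Consider the Taylor remainder at $U(t)$, $t\in I$. Each of its terms has $D+1$ bounded factors $U_j(t)-\tilde U_j(t_I)$. If $d=\infty$, all of them are $O(h)$. If $d<\infty$, at least $D+1-d$ are. In both cases the remainder is $O(1/n)$. The coordinates $j\le p_1$ of $U$ are Lipschitz, so

$$g(t,X(t))=P_I\big(U^{[0]}+(0,w(t))\big)+O(1/n),\qquad w=(U_j-U^{[0]}_j)_{j>p_1}.$$

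Average over $I$, using $\int_Iw=0$. Histograms on $I$ are unbiased for $U^{[0]}$ and have bounded second moments. Independence within monomials and Lemma 1 then give

$$\Big|EA_I-N\int_Ix\Big|\le C/n,\qquad E|A_I|^2\le C,$$

$$\Big|E\partial_\theta^\mu B_I-N\int_I\partial_\theta^\mu f\Big|\le Cb_n,\qquad E|\partial_\theta^\mu B_I|^2\le Ck.$$

We have used that Step 3 is linear in $g$ and so commutes with $\partial_\theta$.

**The three bounds.** On a cell, $\phi'$ is constant and $\phi(t_I)$ is the average of $\phi$. By (2.3), the error in (a) is at most $C\|\phi'\|_1/n+Cb_n\|\phi\|_1\le Cb_n\|\phi\|_1$. The sum in (b) is at most $C(\|\phi'\|^2+k\|\phi\|^2)/N\le C\sigma^2\|\phi\|^2$. Part (c) follows from $|E\partial_\theta^\mu B_I|\le C$. ∎

### S4.3 Proof of Theorem 2.1 (under the null hypothesis)

Condition on a pilot in $\mathcal G$, and note that $P(\mathcal G^c)\le e^{-\ell}$. It suffices to bound the ratio in (2.4) at $\theta_0$, which we omit from the notation.

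**Part 1.** Let $y$ be the largest absolute value of a coordinate of $\bar r$. Let $\phi$ be the hat function of height one, in that coordinate, at a knot where $y$ is attained. Then $|\langle\bar r,\phi\rangle|\ge y/(3J)$ and $\|\phi\|_1=1/J$. Since $r=0$, Lemma 2(a) gives

$$\|\bar r\|_\infty\le C\rho,\qquad\|\bar r'\|_\infty\le CJ\rho. \tag{S3}$$

Apply Lemma 3 to the variables $\xi^{(2)}_I(\hat r^{(1)})$, conditionally on the first group, with $v=C\sigma^2\|\hat r^{(1)}\|^2$. With probability at least $1-2e^{-\ell}$,

$$\langle\hat r^{(1)},\hat r^{(2)}\rangle\le\langle\hat r^{(1)},\bar r\rangle+C(\ell\hat\Sigma)^{1/2}.$$

Next apply Lemma 3 to the variables $\xi_I^{(1)}(\bar r)$, with $v=C\sigma^2\rho^2$. Their means sum to $\|\bar r\|^2\le C\rho^2$. By (S3), their squares sum to at most a constant times the last term of $\hat\Sigma$. Using (S1), with probability at least $1-2e^{-\ell}$,

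$$\langle\hat r^{(1)},\bar r\rangle\le C\rho^2+C(\ell\hat\Sigma)^{1/2}.$$

Thus $WM_n\le C_0$ outside an event of probability at most $5e^{-\ell}=\alpha$.

**Part 2.** Either $d\le1$ or $\sqrt n\lambda^{2\beta}\to0$. By (2.2), $k=1$ for large $n$. Hence $\sigma=J/\sqrt n$, and $b_n/\sigma\to0$ uniformly. Every $T_I$ is zero, so $A_I$ and $B_I$ have bounded fourth moments.

Condition also on $\phi=\hat r^{(1)}$, which we may assume is nonzero. Put $Z_I=\xi_I^{(2)}(\phi)/(\sigma\|\phi\|)$. Then

$$\sum EZ_I=o(1),\qquad\sum EZ_I^2\le C,\qquad\sum EZ_I^4\le\frac{C(\|\phi'\|_4^4+\|\phi\|_4^4)}{N^3\sigma^4\|\phi\|^4}\le\frac{CJ}n\le Cn^{-1/2}.$$

Let $v=\sum\operatorname{Var}Z_I$. By Chebyshev's inequality, $v\le1+\sum Z_I^2$ except with probability $Cn^{-1/2}$. When this inequality holds and $n$ is large, $WM_n>2$ implies

$$\sum(Z_I-EZ_I)>\{2\ell\max(v,1)\}^{1/2}.$$

If $v\le n^{-1/10}$, this event has probability at most $n^{-1/10}$. Otherwise use $\sum E|Z_I|^3\le Cn^{-1/4}$, which follows from the Cauchy–Schwarz inequality. The Berry–Esseen inequality then bounds the probability by

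$$e^{-\ell}+Cn^{-1/4}v^{-3/2}\le e^{-\ell}+Cn^{-1/10}.\qquad∎$$

### S4.4 Proof of Theorem 2.2 (under the alternatives)

Condition on a pilot in $\mathcal G$. Put $y_\theta=\|\bar r_\theta\|$ and $e^{(a)}_\theta=\hat r^{(a)}_\theta-\bar r_\theta$ for $a=1,2$. For large $C_1$, Lemma 2(a) gives

$$y_\theta\ge\tfrac12\max(C_1c_*\rho,\ \kappa|\theta-\theta^*|),\qquad\theta\in\Theta.$$

We claim that

$$\bar r_\theta=\sum_{i=0}^qa_i(\theta)\nu_i(\theta),\qquad|a_i(\theta)|\le Cy_\theta\ \text{ on }\Theta, \tag{S4}$$

where the $\nu_i(\theta)\in V_J$ are nonrandom and $\|\partial^\mu\nu_i\|\le C$ on $\bar\Theta$ for $|\mu|\le q$.

To see this, take $a_0=y_{\theta^*}$ and $\nu_0=\bar r_{\theta^*}/y_{\theta^*}$. For $i\ge1$, take $a_i=\theta_i-\theta_i^*$ and $\nu_i=\int_0^1(\partial_i\bar r)_{\theta^*+u(\theta-\theta^*)}\,du$. Lemma 2(c) bounds the $\nu_i$. It also gives $y_{\theta^*}\le y_\theta+C|\theta-\theta^*|\le Cy_\theta$.

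If $f$ is affine in $\theta$, all the $\bar r_\theta$ lie in one space of dimension at most $q+1$. An orthonormal basis of that space gives (S4) without using $\kappa$.

By Lemma 2(b) and independence of the cells, $E\langle\partial^\mu e_\theta^{(a)},\phi\rangle^2\le C\sigma^2\|\phi\|^2$. Summing over an orthonormal basis of $V_J$ gives $E\|\partial^\mu e^{(a)}_\theta\|^2\le C\sigma^2J$.

Let $\phi_\theta\in V_J$ be smooth in $\theta$ and independent of group $a$, with $E\|\partial^\mu\phi_\theta\|^2\le R^2$ for $|\mu|\le q$. Leibniz's rule, Lemma 2(b) and Lemma 4 yield

$$E\sup_\theta\langle e^{(a)}_\theta,\phi_\theta\rangle^2+E\sup_\theta\sum_I\xi_I^{(a)}(\phi_\theta,\theta)^2\le C\sigma^2R^2.$$

Use this with $\phi_\theta=\nu_i(\theta)$ for both groups, and with $\phi_\theta=e^{(1)}_\theta$ for the second group. Apply Lemma 4 also to $e^{(1)}_\theta$ and to the vector $(B^{(1)}_I(\theta))_I$. By (S4) and Markov's inequality, the following hold for all $\theta\in\Theta$ with probability at least $1-\gamma/2$:

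$$\langle\hat r^{(1)}_\theta,\hat r^{(2)}_\theta\rangle\ge y_\theta^2-C(\sigma y_\theta+\sigma^2\sqrt J),\qquad\hat\Sigma_\theta^{1/2}\le C(\sigma y_\theta+\sigma^2\sqrt J+\sigma\rho).$$

By (S1), for large $C_1$ the ratio in (2.4) is then at least

$$\frac{y_\theta^2-C\rho y_\theta-C\rho^2}{C(\rho y_\theta+\rho^2)}\ge\frac{y_\theta}{C'\rho}\ge2c_*.$$

Finally, $P(\mathcal G^c)+2/n\le\gamma/2$ for large $n$. ∎

## S5 The results in Section 3

### S5.1 Proof of Theorem 3.1

Take the design uniform, and let $\varepsilon>0$ be a small constant. The constants $c,C$ in this proof do not depend on $\varepsilon$ or $M$.

Divide $[0,1]$ into $J/4$ equal blocks. Fix a nonzero $w\in C_c^\infty(0,1)$ that is odd about $1/2$, nonnegative on $[0,1/2]$, and bounded by one. For $\tau\in\{-1,1\}^{J/4}$, put

$$w_\tau(t)=\sum_{j=0}^{J/4-1}\tau_jw(Jt/4-j).$$

Define $\chi_\tau$ in the same way from the piecewise linear function $\chi$ that takes the values $0,1,0,-1,0$ at $0,\frac14,\frac12,\frac34,1$ and vanishes outside $[0,1]$. Then $w_\tau\chi_\tau\ge0$ and $\int w\chi>0$.

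Under the alternative, $\tau$ is uniformly distributed. Let $\tau'$ be an independent copy, and let $0\le u\le C\varepsilon^2\Gamma/J$. Since $\min(\Gamma^2/J,\Gamma)\le4\ell$,

$$E\exp\Big(u\sum_j\tau_j\tau_j'\Big)=(\cosh u)^{J/4}\le\exp\{J\min(u^2,u)\}\le e^{C\varepsilon^2\ell}. \tag{S5}$$

**Step 1: a separation criterion.** Let $(X^0,\theta_0)$ be a reference pair. Suppose that

$$x'=f(t,X;\theta_0)+r,\qquad\|X-X^0\|_\infty\le C\varepsilon,\qquad\|r\|\le C\delta,\qquad\langle r,\phi\rangle\ge c\delta, \tag{S6}$$

where $\phi\in V_J$ is bounded by one and has mean zero on every block.

Put $y=|\theta-\theta_0|$ and $g_\theta=f(\cdot,X^0;\theta_0)-f(\cdot,X^0;\theta)$. Then $r_\theta=r+g_\theta+O(\varepsilon y)$ uniformly, and $\|g_\theta\|_{C^1}\le Cy$. Hence $|\langle g_\theta,\phi\rangle|\le Cy/J$. Interpolating at the interior knots gives $\|g_\theta-\Pi_Jg_\theta\|\le CyJ^{-1/2}$. For large $J$ and small $\varepsilon$, we obtain

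$$\|\Pi_Jr_\theta\|\ge\langle r_\theta,\phi\rangle\ge c\delta-C(\varepsilon+J^{-1})y,\qquad\|\Pi_Jr_\theta\|\ge cy-C\delta.$$

Add a small fixed multiple of the second inequality to the first. For $J\ge J_0$ and small $\varepsilon$, this gives

$$\|\Pi_Jr_\theta\|\ge\kappa_0(\delta+|\theta-\theta_0|),\qquad\theta\in\Theta, \tag{S7}$$

with $\kappa_0$ independent of $\varepsilon$.

**Step 2: the case $\rho=\rho_1$.** Let $\delta=\varepsilon\rho$ and $y_\tau(t)=\delta\int_0^tw_\tau$. Fix a unit vector $\mathbf e\in\mathbb R^{p_1}$, and take $N(0,I_p)$ errors. The null trajectory is $X^0$, and the alternatives are $(x^0+y_\tau\mathbf e,z^0)$. They belong to $\mathcal P$ for large $M$.

Since $\|y_\tau\|_\infty\le C\delta/J$, the defect is $r=\delta w_\tau\mathbf e+O(\delta/J)$. Thus (S6) holds with $\phi=\chi_\tau\mathbf e$.

The likelihood ratios $L_\tau$ with respect to the null satisfy

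$$E_0L_\tau L_{\tau'}=\Big(\int e^{y_\tau y_{\tau'}}\Big)^n\le\exp\Big(n\int y_\tau y_{\tau'}+n\|y_\tau\|_\infty^4\Big).$$

The first term in the exponent equals $u\sum_j\tau_j\tau_j'$ with $u\le Cn\delta^2/J^3=C\varepsilon^2\Gamma/J$. The second is at most $C\varepsilon^4\Gamma^2/n\le C\varepsilon^4\ell$. By (S5) and the Cauchy–Schwarz inequality, the average power is at most $\alpha^{1/2}e^{C\varepsilon^2\ell}$. Since $\ell\le2\log(1/\alpha)$, this is below $2/3$ for small $\varepsilon$.

**Step 3: the construction when $\rho=\rho_m$, $2\le m\le D$.** Take the reference pair for this $m$, and omit $\theta_0$ from $f$. A nonzero symmetric multilinear form does not vanish on the whole diagonal. Hence some unit direction $\mathbf v$ in $z$ has $\partial_{\mathbf v}^mf(\cdot,X^0)\not\equiv0$.

Put $a=\varepsilon\rho^{1/m}$, and let $K$ be the smallest power of two not below $\Lambda\rho^{-1/(m\beta)}$. By (S2),

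$$(K/n)^{m-1}\ge n\rho^2/\Gamma\ge J^2,\qquad aK^\beta\le2\varepsilon\Lambda^\beta. \tag{S8}$$

In particular $K\ge n\ge J^2$.

Fix a nonzero $\omega\in C_c^\infty(0,1)$ with $0\le\omega\le1$, and let $\zeta\sim\mathrm{Bin}(m,1/2)$. Let $\bar x$ solve the averaged equation

$$\bar x'=\int_0^1Ef\big(t,\bar x,z^0(t)+a\zeta\omega(u)\mathbf v\big)\,du,\qquad\bar x(0)=x^0(0).$$

By Gronwall's inequality, for small $\varepsilon$ the solution exists on $[0,1]$ and is within $Ca$ of $x^0$. Each of its derivatives is bounded uniformly in $a$. Define

$$H(t,u,j)=f\big(t,\bar x(t),z^0(t)+aj\omega(u)\mathbf v\big)-f\big(t,\bar x(t),z^0(t)\big),\qquad\Delta(t)=\int_0^1E\{(-1)^\zeta H(t,u,\zeta)\}\,du.$$

The expectation in $\Delta$ is a multiple of an $m$th finite difference. Therefore

$$\Delta(t)=\Big(-\frac a2\Big)^m\int_0^1\omega(u)^m\int_{[0,1]^m}\partial_{\mathbf v}^mf\Big(t,\bar x(t),z^0(t)+a\omega(u)\sum_{i=1}^ms_i\,\mathbf v\Big)\,ds\,du. \tag{S9}$$

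Under the null, set $\tau=0$. Under either hypothesis, given $\tau$, draw independent $\zeta_0,\dots,\zeta_{K-1}$ with

$$P(\zeta_i=j)=2^{-m}\binom mj\{1+(-1)^jw_\tau(i/K)\},\qquad j=0,\dots,m.$$

Define the trajectory by

$$z(t)=z^0(t)+a\mathbf v\sum_i\zeta_i\omega(Kt-i),\qquad x'=f(t,x,z)-w_\tau\Delta,\qquad x(0)=x^0(0).$$

Again $x$ exists and is within $Ca$ of $x^0$. When $\tau=0$, the equation (1.2) holds exactly. The increments of $z-z^0$ are at most $Ca\min(1,K|t-t'|)$, so (S8) gives (2.1) for large $M$.

Assume $ma\le1/2$. Given $t$, draw $S\in\{-1,1\}$ with mean $a\sum_i\zeta_i\omega(Kt-i)$, and observe

$$Y=\big(x(t),\,z^0(t)+S\mathbf v\big)+N(0,I_p),$$

where the Gaussian term is independent of everything else. Then $E(Y\mid t)=X(t)$. For large $M$, every realization of the prior thus defines a law in $\mathcal P$.

By (S9), there are a fixed interval and a unit vector $\mathbf e$ such that $-\mathbf e^T\Delta\ge ca^m$ on that interval. Let $\phi=\chi_\tau\mathbf e$ on the blocks contained in it, and $\phi=0$ elsewhere. Every alternative then satisfies (S6) with $r=-w_\tau\Delta$ and $\delta=a^m=\varepsilon^m\rho$.

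**Step 4: the component $x$ carries almost no information.** Gronwall's inequality gives $\|x-\bar x\|_\infty\le C\sup_t|\int_0^tg|$, where $g=f(t,\bar x,z)-w_\tau\Delta-\bar x'$. On the fine cell $[i/K,(i+1)/K)$,

$$g(t)=H(t,Kt-i,\zeta_i)-\int_0^1E\big[\{1+(-1)^\zeta w_\tau(t)\}H(t,u,\zeta)\big]\,du.$$

We have $|H|+|\partial_tH|\le Ca$. Replace $t$ by $i/K$ in $w_\tau$ and in the first argument of $H$. This changes $g$ by at most $CaJ/K\le Ca/\sqrt K$. After the replacement, and given $\tau$, the integrals over the fine cells are independent, centred and bounded by $Ca/K$.

Hoeffding's maximal inequality now shows that $\sqrt K\|x-\bar x\|_\infty/a$ has a uniformly sub-Gaussian tail. Since $na^2/K\le\varepsilon^2$,

$$E\exp\big(n\|x-\bar x\|_\infty^2\big)\le1+C\varepsilon^2. \tag{S10}$$

Let $\mathbb P_0,\mathbb P_1$ be the mixture laws of the sample under the two hypotheses. Let $\mathbb Q_0,\mathbb Q_1$ be the laws obtained by using $\bar x$ in place of $x$ in $Y$. Given the latent variables, the times and the signs $S$, this replacement is a Gaussian shift of squared length at most $n\|x-\bar x\|_\infty^2$. By (S10) and convexity, both chi-square divergences between $\mathbb P_j$ and $\mathbb Q_j$ are at most $C\varepsilon^2$. Consequently,

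$$E_{\mathbb Q_0}\psi\le\{(1+C\varepsilon^2)\alpha\}^{1/2},\qquad E_{\mathbb P_1}\psi\le E_{\mathbb Q_1}\psi+C\varepsilon. \tag{S11}$$

**Step 5: comparing $\mathbb Q_0$ and $\mathbb Q_1$.** Under both laws, the data arise from the pairs $(t,S)$ by the same randomization. It therefore suffices to compare these pairs.

Suppose first that their number is Poisson with mean $2n$. Given $\tau$, the fine cells are independent. Each contains a Poisson number $n'$ of points, with mean $\nu=2n/K\le2$. For a cell with rescaled times $u_l$ and signs $S_l$, put

$$L(j)=\prod_{l=1}^{n'}\{1+aj\omega(u_l)S_l\},\qquad L_0=E_\zeta L(\zeta),\qquad L_1=E_\zeta\{(-1)^\zeta L(\zeta)\}.$$

Relative to fair signs, cell $i$ has density $L_0+w_\tau(i/K)L_1$.

We have $L_0\ge2^{-n'}$. Also $E\{(-1)^\zeta\zeta^j\}=0$ for $j<m$. Expanding the product therefore gives $|L_1|\le(ma)^m2^{n'}1(n'\ge m)$. With $E_*$ denoting expectation under fair signs, $E_*L_1=0$ and

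$$\varrho:=E_*(L_1^2/L_0)\le(ma)^{2m}E\{8^{n'}1(n'\ge m)\}\le Ca^{2m}\nu^m.$$

Take the likelihood ratios for $\tau$ and $\tau'$ with respect to the null mixture. The null expectation of their product is

$$\prod_i\{1+\varrho\,w_\tau(i/K)w_{\tau'}(i/K)\}\le\exp\Big(u\sum_j\tau_j\tau_j'\Big).$$

The factors are nonnegative, being expectations of products of likelihood ratios. The number $u$ is $\varrho$ times the sum of $w_\tau(i/K)^2$ over one block. By (S8),

$$u\le\frac{CKa^{2m}\nu^m}{J}\le\frac{C\varepsilon^{2m}n\rho^2}{J}\Big(\frac nK\Big)^{m-1}\le\frac{C\varepsilon^2\Gamma}J.$$

By (S5), the likelihood ratio of the two Poissonized mixtures has second moment at most $e^{C\varepsilon^2\ell}$.

Apply $\psi$ to the first $n$ observations, and accept if there are fewer than $n$. The latter has probability $o(1)$. The Cauchy–Schwarz inequality and (S11) give

$$E_{\mathbb P_1}\psi\le\alpha^{1/4}e^{C\varepsilon^2\ell}+C\varepsilon+o(1).$$

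Since $\ell\le2\log(1/\alpha)$ and $10^{-1/4}<2/3$, this is below $2/3$ for small $\varepsilon$ and large $n$.

Only finitely many $m$ occur, so the constants can be chosen to serve all cases. By (S7), the theorem holds with $c_1=\kappa_0\varepsilon^D$. ∎

We record one further property. Differentiating the defect in Step 2, and using (S9) in Step 3, shows that every alternative constructed above satisfies

$$\|r_{\theta_0}^{(i)}\|_\infty\le C_i\,\varepsilon\rho J^i,\qquad i=0,1,2,\dots \tag{S12}$$

### S5.2 Proof of Corollary 3.1

By density, choose $J$ such that the projections on $V_J$ of $l$ and of the $\partial_{\theta_i}f(\cdot,X^0;\theta_0)$ are linearly independent. Taylor's formula gives, in $L^2$,

$$r_\theta=\delta_nl-\partial_\theta f(\cdot,X^0;\theta_0)(\theta-\theta_0)+o(1)(\delta_n+|\theta-\theta_0|)+O(|\theta-\theta_0|^2).$$

Hence, for large $n$, $\|\Pi_Jr_\theta\|\ge c(\delta_n+|\theta-\theta_0|)$ on a fixed open neighbourhood of $\theta_0$. The spaces are nested, so this bound persists when $J$ is increased.

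On the compact remainder of $\Theta$, $r_\theta$ converges uniformly to $f(\cdot,X^0;\theta_0)-f(\cdot,X^0;\theta)$. These limits form a compact subset of $L^2\setminus\{0\}$. For a larger fixed $J$, their projections are bounded away from zero.

Thus $P_n\in\mathcal A(J,c\delta_n,c)$ for large $n$. At this resolution $\rho=O(n^{-1/2})$ by (2.2). Apply Theorem 2.2 with arbitrary $\gamma$. ∎

### S5.3 Proof of Corollary 3.2

Substitute $J=\delta^{-1/s}$ and $\Gamma\asymp\sqrt J$ in (1.3). Up to constants, each $\rho_m/\delta$ is a decreasing power of $\delta$. It is of order one at

$$\delta=n^{-2s/(4s+5)}\quad(m=1),\qquad\delta=n^{-1/\left\{\frac{2+1/(2s)}m+\frac{m-1}{m^2\beta}\right\}}\quad(m\ge2).$$

Among $m\ge2$, the largest value occurs at $m=2$. It exceeds the value for $m=1$ exactly when $\beta<s/(4s+9)$. A power of two $J\asymp(\delta_n^*)^{-1/s}$ therefore gives $\rho\asymp\delta_n^*\asymp J^{-s}$.

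**Lower bound.** By (S12) and interpolation, the alternatives in Theorem 3.1 have $\|r_{\theta_0}\|_{C^s}\le C\varepsilon\rho J^s\le R$ for small $\varepsilon$. Since $\|r_\theta\|\ge\|\Pi_Jr_\theta\|$, they lie in $\mathcal H(s,R,c\delta_n^*,\kappa)$.

**Upper bound.** By density and finite dimensionality, there is a power of two $J_s$ such that $\|\Pi_{J_s}g\|\ge\|g\|/2$ for every polynomial $g$ of degree at most $\lceil s\rceil$. The space $V_J$ contains the orthogonal sum of rescaled copies of $V_{J_s}$ on $J/J_s$ equal intervals. Hence $\|\Pi_Jg\|\ge\|g\|/2$ for piecewise polynomials of this degree on those intervals.

If $d\ge2$, then $X$ is Hölder continuous of order $\beta$. Thus $r_\theta=r_{\theta^*}+\{f(\cdot,X;\theta^*)-f(\cdot,X;\theta)\}$ is within $C(J^{-s}+J^{-\beta}|\theta-\theta^*|)$ of such a piecewise polynomial. The same is true for $d=0$, since $x$ is Lipschitz. For $d=1$, the hypothesis $\Lambda=1$ in this corollary means that (2.1) is retained, for some $\beta>0$, and the same bound follows. In every case,

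$$\|\Pi_Jr_\theta\|\ge\tfrac12\|r_\theta\|-C\big(J^{-s}+J^{-\beta}|\theta-\theta^*|\big).$$

On $\mathcal H(s,R,\delta,\kappa)$ with $\delta\ge C'\delta_n^*$, the right side is at least $\|r_\theta\|/4$ for large $C'$ and $n$. This class is therefore contained in $\mathcal A(J,\delta/4,\kappa/4)$, and Theorem 2.2 applies.

The combined test uses this $J$ with $\ell=O(\log\log n)$. That multiplies $\Gamma$ by $O(\sqrt{\log\log n})$. Every exponent of $\Gamma$ in (1.3) is at most $1/2$, which gives the stated factor. ∎
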